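# Likelihood Ratio Test of No Covariate Effect in Shape-restricted Single-index Hazard Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single-index hazard model with an unknown monotone link can be fitted by maximum likelihood, but the fitted direction has unit length whether or not the covariates matter. We study the likelihood ratio test of no covariate effect. The number $p\ge2$ of covariates is fixed and their joint distribution has no atoms. Censoring is conditionally independent, and the chance of remaining uncensored until the end of the study is bounded away from zero. Let $W_n$ be twice the log likelihood ratio. Under the null hypothesis, we prove that $W_n/\log n\to1$ in probability if and only if the expected number of vertices of the convex hull of the covariates is $n^{o(1)}$. If the covariates have a density bounded above and away from zero on a smooth convex body with positive curvature, then $W_n=\theta^3\log n+O_p(\log\log n)$, where $\theta$ is the largest root of $\theta^3-3\theta+4/(p+1)=0$. For such covariates and a bounded link of fixed shape, the test detects effects that the likelihood ratio test supplied with the true direction cannot. The same constant gives the loss of monotone single-index least squares at a constant regression function under normal errors.

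**Keywords** *branching random walk; chi-bar-squared statistic; convex hull; isotonic regression; partial likelihood*

## 1 Introduction

Regression models for censored survival times often summarize the covariates by one linear risk score. Let $T$ be a failure time and $X$ a vector of $p\ge2$ covariates. In the model of Cox (1972), the score acts on the hazard through the exponential function. The single-index hazard model drops this requirement and takes

$$\lambda(t\mid x)=\lambda_0(t)\exp\{\phi(x^\top\beta)\},\qquad \|\beta\|=1,\tag{1}$$

where the baseline hazard $\lambda_0$ and the link $\phi$ are unknown. We take $\phi$ to be nondecreasing. Nonincreasing links are covered by changing the sign of $\beta$.

Work on monotone links has concentrated on estimation. Chung et al. (2018) considered a monotone effect of one covariate. Qin et al. (2023) maximized the likelihood of model (1) through isotonic regression with exponential variables, and obtained consistency and an $n^{-1/3}$ error bound. Related results for uncensored responses are due to Balabdaoui et al. (2019a,b). Any conclusion about $\beta$ presupposes that the covariates have some effect, so an analysis should begin by testing

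$$H_0:\ \phi\text{ is constant}.$$

There is no Wald test of this hypothesis based on $\beta$, and the likelihood ratio is the natural substitute. Its behavior is not standard, for two reasons. Under $H_0$ every monotonicity constraint is active, and $\beta$ is not identified.

Each difficulty is well understood when it occurs alone. For a known ordering of the subjects, the likelihood ratio is of chi-bar-squared type (Boswell, 1966; Robertson et al., 1988). Statistics of this type are approximately normal with mean $\log n$ and variance $3\log n$ (Groeneboom and Pyke, 1983). Sen and Meyer (2017), Wei et al. (2019) and Han et al. (2022) developed tests and power theory based on convex cones. When a finite-dimensional parameter is unidentified under the null hypothesis, the likelihood ratio typically converges to the supremum of a chi-squared process (Davies, 1977), or grows like $\log\log n$, as in normal mixtures (Liu and Shao, 2004). In model (1) the alternative is a union of polynomially many isotonic cones. To our knowledge, the null behavior of the likelihood ratio has not been determined for such a model, even without censoring.

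In this paper we show that the answer depends on the convex hull of the covariates. We assume fixed $p$, covariates without atoms, and conditionally independent censoring that leaves every subject a chance, bounded away from zero, of complete follow-up. The search over directions is then free to first order exactly when the expected number of hull vertices grows more slowly than every power of $n$. For densities that behave like a power of the distance to a smooth, positively curved boundary, the search multiplies the statistic by an explicit constant between $1$ and $3\sqrt3$. In the latter case it also reduces the null fluctuations from order $(\log n)^{1/2}$ to at most order $\log\log n$. As a result, not knowing the direction makes the likelihood ratio test more powerful against weak effects of fixed shape.

The proofs combine several known tools. These are the total time on test construction (Barlow et al., 1972), the Poisson description of concave majorants (Abramson and Pitman, 2011), random sampling arguments from computational geometry (Haussler and Welzl, 1987; Clarkson and Shor, 1989), and the barrier method for branching processes (Bramson, 1978; McDiarmid, 1995).

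## 2 The Likelihood Ratio Statistic

Let $C$ be a censoring time, independent of $T$ given $X$, and let follow-up end at a fixed time $\tau$. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C,\tau)$ and $\Delta=I\{T\le\min(C,\tau)\}$. Write $\Lambda_0(t)=\int_0^t\lambda_0$, $R_i(t)=I(Y_i\ge t)$ and $R(t)=\sum_iR_i(t)$. For a vector $f$ of log relative risks, profiling out the baseline hazard gives the log likelihood ratio

$$\ell(f)=\sum_{i=1}^n\Delta_i\{f_i-\log\bar r_f(Y_i)\},\qquad \bar r_f(t)=\frac{\sum_jR_j(t)e^{f_j}}{R(t)}.$$

Let $W_n(\beta)$ be the supremum of $2\ell(f)$ over $f_i=\phi(X_i^\top\beta)$ with $\phi$ nondecreasing. No bound is imposed on $\phi$. The test statistic is $W_n=\sup_{\|\beta\|=1}W_n(\beta)$.

Call $\beta$ *generic* if the $X_i^\top\beta$ are distinct. When the $X_i$ are distinct, a small perturbation of $\beta$ breaks ties and can only enlarge the set of admissible $f$. It therefore suffices to consider generic directions. Let $H_k(\beta)$ be the set of the $k$ subjects with the largest index, or all subjects if $k>n$. We call $H_{\lceil n/2\rceil}(\beta)$ the upper half and its complement the lower half. Since $\ell$ is unchanged by adding a constant to $f$, we may restrict $f$ to the set $\mathcal F(\beta)$ of admissible vectors that are nonnegative on the upper half and nonpositive on the lower half.

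As Qin et al. (2023) observed, fixing the baseline hazard gives an isotonic problem for exponential variables. With $\eta_i=\Lambda_0(Y_i)$, its log likelihood ratio is

$$\ell_0(f)=\sum_i\{\Delta_if_i-\eta_i(e^{f_i}-1)\}=\sum_i\int_0^{f_i}(\Delta_i-e^u\eta_i)\,du.$$

This can be maximized one level set at a time. Define

$$m_\beta(u)=\begin{cases}\displaystyle\max_{0\le k\le\lceil n/2\rceil}\sum_{i\in H_k(\beta)}(\Delta_i-e^u\eta_i),&u>0,\\[3mm]\displaystyle\max_{0\le k\le\lfloor n/2\rfloor}\sum_{i\in H_k(-\beta)}(e^u\eta_i-\Delta_i),&u<0.\end{cases}$$

On each side of zero, the smallest maximizing $k$ is nonincreasing in $|u|$. The maximizing sets are thus nested, and

$$\sup_{f\in\mathcal F(\beta)}\ell_0(f)=\int m_\beta(u)\,du.\tag{2}$$

Let $\widehat\Lambda$ be the Nelson–Aalen estimator. Define $\widehat\ell$ and $\widehat m_\beta$ as $\ell_0$ and $m_\beta$, with $\widehat\eta_i=\widehat\Lambda(Y_i)$ in place of $\eta_i$. Since $\sum_j\widehat\eta_j(e^{f_j}-1)=\sum_i\Delta_i\{\bar r_f(Y_i)-1\}$, we have

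$$\ell(f)=\widehat\ell(f)+\sum_i\Delta_i\{\bar r_f(Y_i)-1-\log\bar r_f(Y_i)\},\qquad W_n(\beta)\ge2\int\widehat m_\beta(u)\,du.\tag{3}$$

Let $V_n$ be the number of vertices of the convex hull of $X_1,\ldots,X_n$, and put $v_n=\max_{m\le n}EV_m$. The first result needs conditions (C1) and (C2) in the Appendix: $0<\Lambda_0(\tau)<\infty$, $\Pr(C\ge\tau\mid X)$ is bounded away from zero, and $X$ has no atoms. All proofs are given in the Appendix.

**Theorem 1.** *Assume $H_0$, (C1) and (C2).*

*(a) If $\beta$ is fixed and $X^\top\beta$ has no atoms, then $\{W_n(\beta)-\log n\}/(3\log n)^{1/2}\to N(0,1)$ in distribution.*

*(b) $W_n/\log n\to1$ in probability if and only if $\log EV_n/\log n\to0$.*

*(c) If $v_n=O(n^{1-\delta})$ for some $\delta>0$, then*

$$W_n=\log n+O_p\big[\{\log n\cdot\log(v_n\log n)\}^{1/2}\big].$$

Part (a) is the censored-data form of the classical result and is included for comparison. We next find the constant for a class of distributions whose hulls grow polynomially. Condition (C3) requires the support of $X$ to be a smooth convex body with positive curvature, and the density to be of the order of the distance to the boundary raised to a power $b>-1$. Put

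$$\kappa=\frac{p-1}{p+1+2b},\qquad\theta=2\cos\Big\{\frac13\arccos(\kappa-1)\Big\}.\tag{4}$$

Then $0<\kappa<1$, and $\theta\in(1,\sqrt3)$ is the largest root of $\theta^3-3\theta+2=2\kappa$.

**Theorem 2.** *Under $H_0$, (C1) and (C3),*

$$W_n=\theta^3\log n+O_p(\log\log n).$$

The constant depends on neither the baseline hazard nor the censoring. It can be understood informally as follows. For one direction, the statistic is close to a sum of a Poisson number, with mean $\log n$, of $\chi_1^2$ variables. Its cumulant generating function is about $\psi(s)\log n$, where

$$\psi(s)=(1-2s)^{-1/2}-1.$$

The contribution of level $u$ in (2) is determined by the $k\approx u^{-2}$ most extreme subjects, and there are about $(n/k)^\kappa$ essentially different sets $H_k(\beta)$. Nearby directions therefore share their contributions from small $|u|$ and separate as $|u|$ grows. This is a branching random walk, whose maximum has speed $\inf_{s>0}\{\kappa+\psi(s)\}/s$ (Biggins, 1976). The infimum is attained at $s_*=(1-\theta^{-2})/2$, and

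$$\kappa+\psi(s_*)=s_*\theta^3.\tag{5}$$

The same constant describes overfitting in ordinary regression. For a known ordering, the total squared error of isotonic regression at a constant function is about $\sigma^2\log n$. The next result gives the single-index counterpart.

**Proposition 1.** *Suppose that the responses are a constant $f_0$ plus independent $N(0,\sigma^2)$ errors, independent of the covariates. Let $\widehat f$ be a least squares fit over all functions $\phi(x^\top\beta)$ with $\phi$ nondecreasing. Under (C3),*

$$\sigma^{-2}\sum_{i=1}^n\{\widehat f(X_i)-f_0\}^2=\theta^3\log n+O_p(\log\log n).$$

## 3 Power Against Weak Effects

Theorems 1(a) and 2 show that under (C3) the maximum over directions fluctuates much less than the statistic for a fixed direction. To see the consequence for power, consider the alternatives

$$\lambda(t\mid x)=\lambda_0(t)\exp\{\epsilon_n\phi_0(x^\top\beta_0)\},\qquad0\le\epsilon_n\to0,\qquad\nu_n=n\epsilon_n^2.\tag{6}$$

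Here $\phi_0$ is bounded and nondecreasing, and $\phi_0(X^\top\beta_0)$ is not almost surely constant. The quantities $\lambda_0$, $\phi_0$, $\beta_0$ and the law of $(C,X)$ are fixed.

**Theorem 3.** *Assume (6), (C1) and (C3).*

*(a) If $\nu_n/\log\log n\to\infty$, then $\Pr(W_n\ge\theta^3\log n+c\nu_n)\to1$ for some $c>0$.*

*(b) If $\nu_n=o\{(\log n)^{1/2}\}$, then $W_n(\beta_0)$ has the same limit as in Theorem 1(a).*

Suppose that $\log\log n\ll t_n\ll\nu_n\ll(\log n)^{1/2}$. The test that rejects when $W_n>\theta^3\log n+t_n$ then has size tending to zero and power tending to one. In contrast, for every test that rejects when $W_n(\beta_0)$ exceeds a nonrandom threshold, the difference between power and size tends to zero. This is a comparison of two likelihood ratio tests for a link of fixed shape. It does not assert that either is optimal among all tests.

## 4 Examples of Covariate Distributions

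If $X$ has independent continuous coordinates, then $EV_n=O\{(\log n)^{p-1}\}$ (Bentley et al., 1978). This bound is preserved by affine maps and finite mixtures. It therefore covers normal covariates and all four covariate distributions in the simulations of Qin et al. (2023). For these distributions, under $H_0$ and (C1), Theorem 1 gives $W_n=\log n+O_p\{(\log n\log\log n)^{1/2}\}$.

If $X$ is uniform on an ellipsoid, then (C3) holds with $b=0$, and $\kappa=(p-1)/(p+1)$ is the known growth exponent of $EV_n$ (Bárány and Larman, 1988). Table 1 lists the resulting constants. With two covariates, the limit of $W_n/\log n$ is $1$ on a square and about $2.99$ on a disc.

Table 1: Null limit of $W_n/\log n$ under (C1) and (C3) with $b=0$, computed from (4).

| $p$ | 2 | 3 | 5 | 10 | limit as $p\to\infty$ |
|---|---|---|---|---|---|
| $\theta^3$ | 2.99 | 3.60 | 4.16 | 4.64 | $3\sqrt3\approx5.20$ |

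## 5 Remarks

Under (C1) and (C2), referring $W_n$ to a chi-squared distribution with fixed degrees of freedom gives a test whose size tends to one. Under (C3), the same happens if the fitted direction is treated as known and Theorem 1(a) is used. Our results are for fixed $p$, and the remainders depend on $p$. We have not assessed their accuracy in moderate samples. When censoring is independent of the covariates, permuting the covariates calibrates $W_n$ exactly.

We have not obtained a limit distribution for $W_n$. The analogy with branching random walks suggests that $W_n-\theta^3\log n+3(2s_*)^{-1}\log\log n$ is bounded in probability under (C3). This is a conjecture. Testing the Cox link against model (1) is a different problem, since $\beta$ is then identified under the null hypothesis.

## Appendix

### Regularity Conditions

(C1) $0<\Lambda_0(\tau)<\infty$, and $\Pr(C\ge\tau\mid X)\ge c_0$ almost surely for some $c_0>0$.

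(C2) The distribution of $X$ has no atoms.

(C3) The support $\mathcal X$ of $X$ is a compact convex set with nonempty interior. Its boundary is twice continuously differentiable and has positive Gaussian curvature. For some $b>-1$, $X$ has a density on $\mathcal X$ that lies between two positive multiples of $\operatorname{dist}(x,\partial\mathcal X)^b$.

### Notation and Preliminary Bounds

Write $L=\log n$. The letters $K$ and $c$ denote large and small positive constants that may change from line to line. We take $n$ large, and "whp" means with probability tending to one. We work under (6), which includes $H_0$ as the case $\epsilon_n=0$. Probabilities concerning the outcomes $(Y_i,\Delta_i)$ are conditional on the covariates. All directions are generic.

The collection $\mathcal H$ of all sets $H_k(\beta)$ has Vapnik–Chervonenkis dimension at most $p+1$ and at most $(n+1)^{p+1}$ members. Put $S(H)=\sum_{i\in H}(\Delta_i-\eta_i)$, and let $N(t)$ be the number of failures up to time $t$.

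Fix $a\in(0,1/2)$. There is a variable $\Xi_0\ge1$ with $\Xi_0=O_p(1)$ such that, for $\Xi=\Xi_0+K\nu_n^{1/2}$, the following hold whp for all $H,H'\in\mathcal H$ and $t\le\tau$, where $k=|H|\ge1$:

$$|S(H)|\le\Xi_0\{k\log(en/k)\}^{1/2}+K\epsilon_nk\le\Xi\{k\log(en/k)\}^{1/2},\tag{7}$$

$$\#\{i\in H:Y_i=\tau\}\ge ck\quad\text{if }k\ge KL,\tag{8}$$

$$|\widehat\Lambda(t)-\Lambda_0(t)|\le\Xi n^{-1/2}\Lambda_0(t)^a,\qquad N(t)\le\Xi_0n\Lambda_0(t)^{2a},\tag{9}$$

$$|S(H\setminus H')|\le K(L\,|H\setminus H'|)^{1/2}\quad\text{under }H_0.\tag{10}$$

To see (7), note that the summands are independent and bounded, with means $O(\epsilon_n)$. Apply the packing bound of Haussler (1995) and Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6). They show that the supremum of the centered sums over $|H|\le k$ exceeds $Kk^{1/2}[\{\log(en/k)\}^{1/2}+x]$ with probability at most $2e^{-x^2}$. Take $x$ to be a large multiple of $\{\log(en/k)\}^{1/2}$ and sum over $k=2^{-j}n$.

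Bounds (8) and (10) follow from Hoeffding's inequality and a union bound. For (9), until $R(t)$ falls below $cn$, the difference $\widehat\Lambda-\Lambda_0$ is a martingale with variance at most $K\Lambda_0(t)/n$, plus a drift $O\{\epsilon_n\Lambda_0(t)\}$. Also $EN(t)\le Kn\Lambda_0(t)$. Apply Doob's and Markov's inequalities on dyadic ranges of $\Lambda_0(t)$ and sum.

Let $k(u)=\lceil L^2/\min(u^2,1)\rceil$, and define $m_\beta^*(u)$ as $m_\beta(u)$ with the additional restriction $k\le k(u)$. For $k>k(u)$, the sum in the definition of $m_\beta(u)$ is at most $\Xi(2kL)^{1/2}-c\min(|u|,1)k$, by (7) and (8). Hence

$$m_\beta=m^*_\beta\ \text{ for all }\beta,\ \text{whp, if }\nu_n\le L^{1/2}.\tag{11}$$

Fix $B\ge4$. Put $u_j=e^jL^Bn^{-1/2}$ and $k_j=k(u_j)$, and let $J$ be the largest integer with $u_J\le L^{-2}$. Thus $2J=L-O(\log L)$. Define

$$G_{ij}(\beta)=2\int_{u_i\le|u|\le u_j}m_\beta^*(u)\,du.$$

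This depends only on the outcomes of the subjects in $U_i(\beta)=H_{k_i}(\beta)\cup H_{k_i}(-\beta)$. By (9), replacing $\eta$ with $\widehat\eta$ changes $G_{0J}$ by at most $K\Xi n^{-1/2}L^2/u_0=K\Xi L^{2-B}$. Therefore, uniformly in $\beta$,

$$2\int_{u_0\le|u|\le u_J}\widehat m_\beta(u)\,du\ge G_{0J}(\beta)-o_p(1)\quad\text{if }\nu_n\le L^2.\tag{12}$$

Finally, the squared Hellinger distance between (6) and $H_0$ is $O(\epsilon_n^2)$ for each subject. For a set of $k$ subjects determined by the covariates, the two laws of their outcomes thus satisfy

$$\text{total variation distance}\le K\epsilon_nk^{1/2}.\tag{13}$$

### Removing the Baseline Hazard

**Lemma 1.** *Assume (C1), (C2) and $\nu_n\le L^{1/2}$. Let $\mathcal D$ be a set of directions determined by the covariates. Suppose that $\bigcup_{\beta\in\mathcal D}H_{\lceil L^2\rceil}(\beta)$ has at most $n^{1-2\delta}$ members whp, for some $\delta>0$. Then, uniformly over $\mathcal D$,*

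$$W_n(\beta)\le2\int m_\beta(u)\,du+O_p(1+\nu_n).$$

*Proof.* Choose $a<1/2$ with $(1-\delta)(1-a)<1/2$. By a union bound, whp no subject in the stated union fails with $\eta_i<n^{\delta-1}$. By (8) and (9), whp $N(t)\ge cn\Lambda_0(t)$ whenever $\Lambda_0(t)\ge n^{\delta-1}$. We work on these events.

Fix $\beta\in\mathcal D$ and $A>0$. Let $f$ be a maximizer of $\ell$ over $\mathcal F(\beta)\cap[-A,A]^n$ with smallest Euclidean norm. Put $r_i=e^{f_i}$ and

$$D=n^{-1/2}\sum_i|r_i-1|\eta_i^a.$$

By (8), applied to the upper half, $\bar r_f\ge c$. Hence $\bar r_f-1-\log\bar r_f\le K(\bar r_f-1)^2$. Minkowski's inequality and (9) give

$$\Big[\sum_i\Delta_i\{\bar r_f(Y_i)-1\}^2\Big]^{1/2}\le\frac Kn\sum_j|r_j-1|N(Y_j)^{1/2}\le K\Xi_0^{1/2}D.$$

Also $|\widehat\ell(f)-\ell_0(f)|\le\Xi D$. By (3), $\ell(f)\le\ell_0(f)+\Xi D+K\Xi_0D^2$. In view of (2), it suffices to show that $D\le K\Xi$ with $K$ independent of $A$ and $\beta$.

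Write $\pi_t(H)=\sum_{j\in H}R_j(t)r_j/\sum_jR_j(t)r_j$, and let $\pi_t^0(H)$ be its value when $r\equiv1$. Take $0<v\le1$ and $H=\{i:r_i>1+v\}$. Lowering $f$ slightly on $H$ is feasible, so

$$\sum_{i\in H}\Delta_i\ge\sum_i\Delta_i\pi_{Y_i}(H).\tag{14}$$

Outside $H$ we have $r_i\le1+v$. At least $cn$ subjects of the lower half, where $r_i\le1$, are at risk at all times. It follows that $\pi_t(H)\ge(1+cv)\pi_t^0(H)$. Since $\sum_i\Delta_i\pi^0_{Y_i}(H)=\sum_{i\in H}\widehat\eta_i$, we obtain

$$\Big|\sum_{i\in H}(\Delta_i-\widehat\eta_i)\Big|\ge cv\sum_{i\in H}\widehat\eta_i.$$

The same conclusion holds for $H=\{i:r_i<1-v\}$. In that case (14) is reversed, and the upper half gives $\pi_t(H)\le\pi_t^0(H)/(1+cv)$.

By (7)–(9), in both cases $k=|H|$ satisfies either $k\le KL$ or $k/\log(en/k)\le K\Xi^2/v^2$. Using $\log(en/k)\le K(n/k)^{1/3}$, we get

$$k\le KL+Kn\min\big[1,\{\Xi/(vn^{1/2})\}^{3/2}\big].$$

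Integration over $v\in(0,1)$ yields $\sum_i\min(|r_i-1|,1)\le K\Xi n^{1/2}$.

It remains to treat $H=\{i:r_i>2\}$, if this set is nonempty. It has at most $K\Xi^2L$ members, which is at most $L^2$ whp. For $j\in H$, (14) gives

$$N(Y_j)\,\frac{r_j}{r_j+2n}\le L^2.$$

Thus $r_j\le KL^2/\eta_j$ if $\eta_j\ge n^{\delta-1}$. The set on which $r$ is largest contains a failure, because otherwise lowering $f$ there would reduce its norm without reducing $\ell$. This failure has $\eta_j\ge n^{\delta-1}$, so $\max_ir_i\le KL^2n^{1-\delta}$. Consequently $r_j\eta_j^a\le KL^2n^{(1-\delta)(1-a)}$ for every $j\in H$, and $H$ contributes $o(1)$ to $D$. ∎

### A Single Direction

**Lemma 2.** *Under $H_0$ and (C1), the following hold uniformly in the covariates and in $\beta$.*

*(a) Fix $s_0<1/2$. For $0\le s\le s_0$, $0<\alpha\le1$ and $\alpha\le\alpha'\le\infty$,*

$$E\exp\Big\{2s\int_{\alpha\le|u|\le\alpha'}m_\beta(u)\,du\Big\}\le K\{\min(\alpha',1)/\alpha\}^{2\psi(s)}.$$

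*(b) $\{G_{0J}(\beta)-L\}/(3L)^{1/2}\to N(0,1)$ in distribution.*

*(c) Let $\kappa$ and $\theta$ be as in (4). There is a constant $K_0$, independent of $B$, such that with $x_n=K_0\log L$ the event*

$$\mathcal A(\beta)=\{G_{0j}(\beta)\le2\theta^3j+x_n\text{ for all }j\le J,\quad G_{0J}(\beta)\ge2\theta^3J-x_n\}$$

*has probability at least $cL^{-3/2}e^{-2\kappa J}$.*

*Proof. Step 1: embedding in a Poisson process.* Condition also on the censoring times, and take a Poisson process of unit rate. Go through the upper half in decreasing order of the index. Give subject $i$ an interval that starts where the previous one ended. It ends at the next Poisson point or after length $\Lambda_0\{\min(C_i,\tau)\}$, whichever comes first. By the strong Markov property, the lengths and the indicators of ending at a Poisson point have the joint law of the $(\eta_i,\Delta_i)$. Treat the lower half in increasing order of the index, using an independent process.

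Write the points of the first process as $\Gamma_1<\Gamma_2<\cdots$ and those of the second as $\mathcal E+\Gamma_0'<\mathcal E+\Gamma_1'<\cdots$, where $\Gamma_0=\Gamma_0'=0$. Then $\Gamma$ and $\Gamma'$ are random walks with standard exponential steps, $\mathcal E$ is standard exponential, and the three are independent. Define

$$\mu(u)=\max_{d\ge0}(d-e^u\Gamma_d)\quad(u>0),\qquad\mu(u)=\max_{d\ge0}(e^u\Gamma'_d-d)\quad(u<0),$$

and $Z(\alpha,\alpha')=2\int_{\alpha\le|u|\le\alpha'}\mu(u)\,du$. By construction,

$$m_\beta(u)\le\mu(u)+e^u\mathcal E\,I(u<0).\tag{15}$$

Every Poisson point that is reached ends the interval of some subject. Hence $m_\beta^*(u)\ge\mu(u)-1$ whenever the number of failures among the first $k(u)$ subjects exceeds the maximizing $d$.

The first $k$ subjects include more than $ck$ failures, except with probability $e^{-ck}$. For $|u|\le1$, the $d$th term in $\mu(u)$ is nonnegative with probability at most $e^{-cdu^2}$. Apply these Chernoff bounds at the points $\pm u_j$, and use monotonicity in $u$ between them. Outside an event of probability $e^{-cL^2}$, we obtain $|m^*_\beta-\mu|\le L^2$ on $u_0\le|u|\le u_J$, and therefore

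$$\max_{j\le J}|G_{0j}(\beta)-Z(u_0,u_j)|\le4.\tag{16}$$

*Step 2: faces.* We use the following theorem of Abramson and Pitman (2011). Let a random walk $(S_d)$ with a continuous step distribution be stopped at an independent time $M$ with $\Pr(M\ge d)=\rho^d$. Then the lengths and increments $(d,y)$ of the faces of its concave majorant form a Poisson process with intensity $d^{-1}\rho^d\Pr(S_d\in dy)$. By a change of sign, the same holds for the convex minorant.

Faces of the majorant with slope above any fixed number greater than the mean step do not change once $M$ is large, and similarly for the minorant. We may therefore let $\rho\uparrow1$. Apply this to the minorant of $\Gamma$, for slopes below one, and to the majorant of $\Gamma'$, for slopes above one. Put $z=\log(d/y)$. Together the points $(d,z)$ form a Poisson process with intensity

$$w_de^{-dg(z)/2}\,dz,\qquad w_d=\frac{d^de^{-d}}{d!},\qquad g(z)=2(e^{-z}-1+z),\qquad d=1,2,\ldots.\tag{17}$$

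A face adds $d|1-e^{u-z}|$ to $\mu(u)$ for $u$ between $0$ and $z$. It thus adds $\chi=dg(z)$ to $2\int\mu$, and a fraction $\omega(z)\in[0,1]$ of $\chi$ to $Z(\alpha,\alpha')$. Direct integration gives $\omega(z)=0$ for $|z|\le\alpha$, and

$$1-\omega(z)\le\frac{K\alpha}{|z|}\ \text{ if }\alpha<|z|\le\min(\alpha',1),\qquad\omega(z)\le\frac{K\alpha'}{\min(|z|,1)}\ \text{ if }|z|>\alpha'.\tag{18}$$

For $q$ in a compact subset of $(0,1]$ and $0<|z|\le1$, we have

$$\sum_{d\ge1}\Big|w_de^{-qdg(z)/2}-\int_{d-1}^d(2\pi x)^{-1/2}e^{-qxz^2/2}\,dx\Big|\le K.\tag{19}$$

Indeed, $g(z)=z^2+O(|z|^3)$ and $g(z)\ge z^2/2$. By Stirling's formula, the $d$th term is then at most $Kd^{-1/2}(d^{-1}+z^2+d|z|^3)e^{-cdz^2}$. In particular,

$$\Sigma_q(z):=\sum_dw_de^{-qdg(z)/2}=q^{-1/2}|z|^{-1}+O(1)\qquad(|z|\le1).$$

On $|z|>1$ we have $\Sigma_q(z)\le Ke^{-qg(z)/2}$, which is integrable.

By the exponential formula for Poisson processes and the inequality $e^{s\omega\chi}-1\le\omega(e^{s\chi}-1)$,

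$$\log Ee^{sZ(\alpha,\alpha')}\le\int\omega(z)\{\Sigma_{1-2s}(z)-\Sigma_1(z)\}\,dz\le2\psi(s)\log\frac{\min(\alpha',1)}{\alpha}+K.$$

Since $Ee^{2s\mathcal E}=(1-2s)^{-1}$, part (a) follows from (15).

*Step 3: change of measure.* Let $\zeta_j$ be the sum of $\chi$ over the faces with $u_{j-1}<|z|\le u_j$. Fix $s\in[0,1/2)$ and put $q=1-2s$. Let $Q_s$ be the law with density proportional to $\exp(s\sum_{j=1}^J\zeta_j)$. It multiplies the intensity (17) by $e^{s\chi}$ on $u_0<|z|\le u_J$. The normalizing constant is $\exp\{2\psi(s)J+O(1)\}$.

By (18) and the calculation just made, $|Z(u_0,u_j)-\sum_{i\le j}\zeta_i|$ has a bounded exponential moment of order $q/4$ under $Q_s$. Hence, except with $Q_s$-probability $O(L^{-2})$,

$$\max_{j\le J}\Big|Z(u_0,u_j)-\sum_{i\le j}\zeta_i\Big|\le K\log L.\tag{20}$$

Now take a Poisson process of points $(x,z)$ with intensity $(2\pi x)^{-1/2}e^{-qxz^2/2}\,dx\,dz$. By (19), on $u_0<|z|\le u_J$ the points $(\lceil x\rceil,z)$ can be coupled to equal the faces under $Q_s$, except with probability $O(u_J)$. Let $\zeta_j'$ be the sum of $xz^2$ over $u_{j-1}<|z|\le u_j$. The $\zeta_j'$ are independent compound Poisson variables with rate $2q^{-1/2}$ and jumps distributed as $\chi_1^2/q$. Moreover, $|\lceil x\rceil g(z)-xz^2|\le K(z^2+x|z|^3)$, and the sum of these errors has mean $O(u_J)$. Therefore, except with probability $O(L^{-2})$,

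$$\sum_{j\le J}|\zeta_j-\zeta_j'|\le1.\tag{21}$$

For $s=0$, the $\zeta_j'$ have mean $2$ and variance $6$. Part (b) follows from (16), (20), (21) and the central limit theorem.

For $s=s_*$, their mean is $2\theta^3$. By the Berry–Esseen theorem, $|\sum_{j\le J}\zeta_j'-2\theta^3J|\le K$ with probability at least $cJ^{-1/2}$, if $K$ is large. Every finite sequence has a cyclic shift whose partial sums lie on or below their chord. With probability at least $cJ^{-3/2}$, we thus have in addition $\sum_{i\le j}\zeta_i'\le2\theta^3j+K$ for all $j$.

Removing the exceptional events in (20) and (21) leaves $Q_{s_*}$-probability at least $cL^{-3/2}$. Under the original law, the resulting event has probability at least

$$cL^{-3/2}\exp\{2\psi(s_*)J-2s_*\theta^3J\}=cL^{-3/2}e^{-2\kappa J},$$

by (5). Part (c) now follows from (16). None of the constants depends on $B$. ∎

### Counting Directions

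We first record the geometry implied by (C3). Put $\gamma=1/(p+1+2b)$, so that $\kappa=(p-1)\gamma$. There is a constant $K_1$ such that whp, for all $\beta,\beta'$ and $L^2\le k\le n$,

$$\|\beta-\beta'\|\le(k/n)^\gamma\ \Longrightarrow\ H_k(\beta')\subset H_{K_1k}(\beta),\tag{22}$$

$$\|\beta-\beta'\|\ge K_1(k/n)^\gamma\ \Longrightarrow\ H_k(\beta)\cap H_k(\beta')=\emptyset.\tag{23}$$

To verify this, let $x_\beta$ maximize $x^\top\beta$ on $\mathcal X$, and put $h_\beta(x)=(x_\beta-x)^\top\beta$. Positive curvature makes $\beta\mapsto x_\beta$ bi-Lipschitz. By Blaschke's rolling theorem, $\mathcal X$ lies between two balls of fixed radii tangent at $x_\beta$. Hence $\|x-x_\beta\|^2\le Kh_\beta(x)$ on $\mathcal X$. Since $h_{\beta'}(x)\le h_\beta(x)+\|\beta-\beta'\|\,\|x_{\beta'}-x\|$, we obtain on $\mathcal X$

$$h_{\beta'}^{1/2}\le K(h_\beta^{1/2}+\|\beta-\beta'\|),\qquad\|\beta-\beta'\|\le K(h_\beta^{1/2}+h_{\beta'}^{1/2}).$$

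Integration in normal coordinates shows that the cap $\{h_\beta\le h\}$ has probability of order $h^{(p-1)/2}h^{b+1}=h^{1/(2\gamma)}$. By the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1), whp every cap containing exactly $k\ge L^2$ observations has probability between $k/(2n)$ and $2k/n$. Thus $H_k(\beta)$ is cut off by a cap with $h^{1/2}$ of order $(k/n)^\gamma$. This gives (22) and (23).

Call $\beta$ and $\beta'$ *close* if, for all $k$, both $H_k(\beta)\setminus H_k(\beta')$ and $H_k(-\beta)\setminus H_k(-\beta')$ have at most $k/L^5$ members.

**Lemma 3.** *Under (C2), whp there is a list of at most $M=(L^{10}v_n+1)^{2p}$ directions, chosen without using the outcomes, such that every direction is close to one on the list. Also $\bigcup_\beta H_{\lceil L^2\rceil}(\beta)$ has at most $L^{10}v_n$ members whp. Under (C3), both bounds may be replaced by $n^\kappa L^K$.*

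*Proof.* For each $k=1,2,4,\ldots$ up to $n$, form a set $\mathcal S_k$ by including each subject independently with probability $\min(1,L^7/k)$. By Chernoff and union bounds, two properties hold whp for all these $k$. First, every difference $H\setminus H'$ of members of $\mathcal H$ with more than $k/L^5$ elements meets $\mathcal S_k$. Second, for any fixed $K$, every $H\in\mathcal H$ with $|H|\le K(k+L^2)$ contains at most $L^8$ members of $\mathcal S_k$.

For a set $\mathcal D$ of directions, define

$$\mathcal S(\mathcal D)=\bigcup_k\bigcup_{\beta\in\mathcal D\cup(-\mathcal D)}\{\mathcal S_k\cap H_{2k}(\beta)\}.$$

This contains $H_{\lceil L^2\rceil}(\beta)$ for every $\beta\in\mathcal D$. We claim that two directions $\beta,\beta'\in\mathcal D$ that order $\mathcal S(\mathcal D)$ in the same way are close.

Let $k\le j<2k$, $H=H_j(\beta)$ and $H'=H_j(\beta')$. Their intersections with $\mathcal S(\mathcal D)$ are initial segments of the same ordering, so we may assume that $H\cap\mathcal S(\mathcal D)\subset H'$. Then $H\setminus H'$ misses $\mathcal S_k$, and $|H'\setminus H|=|H\setminus H'|\le j/L^5$. The same argument applies to $-\beta$ and $-\beta'$, which proves the claim. Linear functions order $m$ points in at most $(m+1)^{2p}$ ways, so $\mathcal D$ needs at most $\{|\mathcal S(\mathcal D)|+1\}^{2p}$ representatives.

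First let $\mathcal D$ contain all directions, and put $m_0=\lceil L^8\rceil$. Each member of $\mathcal S(\mathcal D)$ is among the first $m_0$ members of some $\mathcal S_k$ in some direction. Following Clarkson and Shor (1989), retain each member of $\mathcal S_k$ with probability $1/m_0$. Such a point then becomes a hull vertex of the retained set with probability at least $1/(em_0)$. The retained set has at most $v_n$ vertices in expectation, so the expected number of such points is at most $em_0v_n$. Summing over $k$ and applying Markov's inequality gives $|\mathcal S(\mathcal D)|\le L^{10}v_n$ whp.

Under (C3), cover the sphere by $Kn^\kappa$ sets $\mathcal D$ of diameter at most $n^{-\gamma}$. By (22) and the second property above, $|\mathcal S(\mathcal D)|\le KL^9$ for each of them. ∎

We now combine the lemmas. Assume $H_0$, and let $\beta$ and $\beta'$ be close. By (10) and (11), whp, for $n^{-1/2}\le|u|\le1$,

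$$|m_\beta(u)-m_{\beta'}(u)|\le K\{k(u)L^{-4}\}^{1/2}+K|u|k(u)L^{-5}\le K/(L|u|).$$

The integral of this bound is $O(1)$. For $|u|>1$, only sets with fewer than $L^5$ members are involved, and these coincide for the two directions. By (7), the range $|u|<n^{-1/2}$ contributes $O_p(1)$ to $\int m_\beta$, uniformly in $\beta$.

Suppose that (C3) holds or that $v_n=O(n^{1-\delta})$. Lemma 3 then verifies the hypothesis of Lemma 1 for the set of all directions. Lemma 2(a) and a union bound over the list give, for $0<s\le s_0$,

$$W_n\le s^{-1}\{\log M+\psi(s)L+O_p(1)\}.\tag{24}$$

### Proof of Theorem 1

We prove (a) under (6) with $\nu_n=o(L^{1/2})$, which also proves Theorem 3(b). By (3) and (12), $W_n(\beta)\ge G_{0J}(\beta)-o_p(1)$. By Lemma 1, $W_n(\beta)\le2\int m_\beta+o_p(L^{1/2})$. We show that the levels outside $u_0\le|u|\le u_J$ are negligible.

By (7), $m_\beta\le\Xi n^{1/2}$, so the range $|u|\le K\epsilon_n+n^{-1/2}$ contributes $O_p(1+\nu_n)$. For the remaining $|u|\le u_0$, with $K$ large, (7) and (8) give

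$$m_\beta(u)\le KL+\max_k\big[\Xi_0\{k\log(en/k)\}^{1/2}-c|u|k\big]\le KL+K\Xi_0^2\frac{\log(enu^2)}{|u|}.$$

This range contributes $O_p\{(\log L)^2\}$. By (11), whp the range $|u|\ge u_0$ involves only $U_0(\beta)$. By (13), we may therefore treat it under $H_0$. Lemma 2(a) shows that $|u|>u_J$ contributes $O_p(\log L)$, and Lemma 2(b) completes the proof of (a).

For (c), the lower bound follows from (3), (12) and Lemma 2(b), applied to any generic direction chosen from the covariates. For the upper bound, use (24) with $s=c(\log M/L)^{1/2}\le1/4$ and the inequality $\psi(s)\le s+3s^2$. Part (c) implies the sufficiency in (b).

For necessity, suppose that $\log EV_n/\log n$ does not tend to zero. Then there are $\delta\in(0,1/4)$ and infinitely many $n$ with $EV_n=v_n\ge n^{2\delta}$. We work along this sequence. A vertex remains a vertex of every subsample containing it. Placing two given observations in different halves of the sample, as in Devroye (1983), gives $E\{V_n(V_n-1)\}\le4v_n^2$. By the Paley–Zygmund inequality, $\Pr(V_n\ge n^{2\delta}/2)\ge1/20$.

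On this event, select $\lceil An^\delta\rceil$ vertices. For each selected vertex $i$, choose a generic direction $\beta_i$ that ranks it first. Call $i$ early if $\Delta_i=1$ and $\eta_i\le n^{-\delta}$. These events are independent, with probabilities between $cn^{-\delta}$ and $n^{-\delta}$. For a large constant $A$, some selected vertex is early with probability at least $3/4$. By (9), whp every early vertex satisfies

$$2\int_1^{\delta L}\widehat m_{\beta_i}(u)\,du\ge2\int_1^{\delta L}(1-2e^un^{-\delta})\,du\ge2\delta L-6.$$

Changing the outcome of one subject changes $G_{0J}$ by $O(u_J)$. By Lemma 2(b), the conditional probability that $G_{0J}(\beta_i)<(1-\delta)L$, given that $i$ is early, therefore tends to zero uniformly. The expected number of early vertices is bounded, so whp this happens for none of them. By (3) and (12), $W_n\ge(1+\delta)L-7$ with probability at least $1/40$ for all large $n$ in the sequence. ∎

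### Proof of Theorem 2

Take $s=s_*$ and $\log M=\kappa L+O(\log L)$ in (24). By (5), $W_n\le\theta^3L+O_p(\log L)$.

For the lower bound, condition on covariates satisfying (22) and (23). Constants in exponents of $L$ below do not depend on $B$ unless $B$ is displayed. By Lemma 2(a) and (5),

$$\Pr\{G_{ij}(\beta)\ge2\theta^3(j-i)-x\}\le K\exp\{s_*x-2\kappa(j-i)\}.\tag{25}$$

Put $\rho_j=(k_j/n)^\gamma$, so that $(\rho_j/\rho_J)^{p-1}$ is of order $e^{2\kappa(J-j)}$. Call a ball of radius $\rho_0$ on the unit sphere a patch. In a given patch, choose a $\rho_J$-separated set $\mathcal D$ of generic directions whose size is of order $e^{2\kappa J}$. Let $\mathcal N$ count the $\beta\in\mathcal D$ for which $\mathcal A(\beta)$ occurs. Lemma 2(c) gives $E\mathcal N\ge cL^{-3/2}$.

For $\beta,\beta'\in\mathcal D$, let $j$ be the least index in $\{0,\ldots,J\}$ with $\|\beta-\beta'\|\ge K_1\rho_j$, and put $j=J$ if there is none. For given $\beta$ and $j$, there are at most $Ke^{2\kappa(J-j)}$ such $\beta'$. We claim that

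$$\Pr\{\mathcal A(\beta)\cap\mathcal A(\beta')\}\le L^Ke^{-2\kappa J}e^{-2\kappa(J-j)}.\tag{26}$$

Let $j'=j+\lceil2\log L\rceil$. If $j'\ge J$, then (26) follows from (25) for $G_{0J}(\beta)$ alone. Otherwise, (23) shows that $U_j(\beta)$ and $U_{j'}(\beta')$ are disjoint.

Replace the outcomes in $U_{j'}(\beta')$ by independent copies, and let $\widetilde G$ be the resulting value of $G_{0J}(\beta)$. It has the same law as $G_{0J}(\beta)$ and is independent of $G_{j'J}(\beta')$. The replacement does not affect $m^*_\beta(u)$ for $|u|\ge u_j$. For $|u|<u_j$, Hoeffding's maximal inequality shows that it changes $m_\beta^*(u)$ by at most $Lk_{j'}^{1/2}+K|u|k_{j'}$, outside one event of probability $e^{-cL^2}$. Since $u_jk_{j'}^{1/2}\le K/L$, we then have $|\widetilde G-G_{0J}(\beta)|\le K$.

On $\mathcal A(\beta')$ we have $G_{j'J}(\beta')\ge2\theta^3(J-j')-2x_n$. The probability in (26) is therefore at most

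$$\Pr(\widetilde G\ge2\theta^3J-x_n-K)\,\Pr\{G_{j'J}(\beta')\ge2\theta^3(J-j')-2x_n\}+e^{-cL^2}.$$

Two applications of (25) prove (26). Summing over $\beta$, $j$ and $\beta'$ gives $E\mathcal N^2\le L^K$. Hence

$$\Pr(\mathcal N>0)\ge(E\mathcal N)^2/E\mathcal N^2\ge L^{-K_2},$$

where $K_2$ does not depend on $B$.

Fix any unit vector $\beta_0$. Take $\lceil L^{K_2+1}\rceil$ patches at mutual distances at least $K_1\rho_0$, all within distance $KL^{K_2+1}\rho_0$ of $\beta_0$. By (22), each patch uses at most $Kk_0$ subjects. Since $k_0/n$ is of order $L^{2-2B}$, we can choose $B$ so large that the patches shrink to $\beta_0$ and together use at most $n/L^3$ subjects. By (23), different patches use disjoint sets of subjects, so their counts are independent. Thus whp some direction $\beta$ in these patches satisfies

$$G_{0J}(\beta)\ge2\theta^3J-x_n=\theta^3L-O(\log L).\tag{27}$$

The lower bound follows from (3) and (12). ∎

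### Proof of Theorem 3

Part (b) was proved with Theorem 1(a). For (a), let $r_i=\exp\{\epsilon_n\phi_0(X_i^\top\beta_0)\}$, let $\bar r(t)$ be its average over the risk set, and let $H$ be the upper half for a direction $\beta$. The arguments for (7) and (9) give, uniformly in $\beta$ and $t$,

$$\sum_{i\in H}(\Delta_i-r_i\eta_i)=O_p(n^{1/2}),\qquad\widehat\Lambda(t)=\int_0^t\bar r\,d\Lambda_0+O_p(n^{-1/2}).$$

Hence

$$\sum_{i\in H}(\Delta_i-\widehat\eta_i)=\int_0^\tau\frac1{R(t)}\sum_{i\in H,\,j\notin H}R_i(t)R_j(t)(r_i-r_j)\,d\Lambda_0(t)+O_p(n^{1/2}).$$

For $\beta=\beta_0$, every term of the double sum is nonnegative. Since $\phi_0(X^\top\beta_0)$ is nondegenerate, whp $r_i-r_j\ge c\epsilon_n$ for all $i$ among the highest $cn$ subjects and all $j$ among the lowest $cn$. By (8), the integral is then at least $cn\epsilon_n$.

For $\beta$ in a shrinking neighborhood of $\beta_0$, the set $H$ changes by $o_p(n)$ subjects, and the integral changes by $o_p(n\epsilon_n)$. Also $\sum_i\widehat\eta_i\le n$ and $\nu_n\to\infty$. Whp, throughout this neighborhood, we therefore have $\widehat m_\beta(u)\ge cn\epsilon_n-2nu$ for $0<u\le1$, and so

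$$2\int_0^{\epsilon_n}\widehat m_\beta(u)\,du\ge c\nu_n.\tag{28}$$

By passing to subsequences, it suffices to consider two cases. If $\nu_n>L^2$, the assertion follows from (3) and (28). If $\nu_n\le L^2$, then (27) remains true whp under (6) by (13), because it involves at most $n/L^3$ subjects. Moreover $\epsilon_n<u_0$, so the ranges of integration in (12) and (28) are disjoint. Adding them gives $W_n\ge\theta^3L+c\nu_n-O(\log L)$ whp, which proves (a). ∎

### Proof of Proposition 1

We may take $f_0=0$ and $\sigma=1$. Denote the errors by $\xi_i$. For each direction the fit is a projection on a closed convex cone, so

$$\sum_i\widehat f(X_i)^2=\max_\beta\max_f\sum_i(2\xi_if_i-f_i^2)=2\max_\beta\max_f\sum_i\int_0^{f_i}(\xi_i-u)\,du.$$

Define $S(H)=\sum_{i\in H}\xi_i$, and define $m_\beta$ with $\xi_i-u$ in place of $\Delta_i-e^u\eta_i$. Bounds (7), (10) and (11) hold, with normal tail bounds replacing Hoeffding's inequality. Allowing level sets larger than half the sample increases $m_\beta(u)$ by at most $(\Xi n^{1/2}-|u|n/2)_+$, whose integral is $O_p(1)$. The loss therefore equals $2\max_\beta\int m_\beta+O_p(1)$. This identity takes the place of (3), (12) and Lemma 1.

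In Lemma 2, define $\mu$ by continuing the two normal random walks indefinitely. Then $m_\beta\le\mu$, and (16) follows from the same tail bound for the maximizing $d$. With $z$ the slope of a face, (17) holds with $w_d=(2\pi d)^{-1/2}$ and $g(z)=z^2$. A face adds $d|z-u|$ to $\mu(u)$ for $u$ between $0$ and $z$, so (18) and (19) also hold. These are the only properties used in the rest of Lemma 2. Lemma 3 concerns the covariates alone. The derivation of (24) and the proof of Theorem 2 therefore apply. ∎
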